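# A Binomial Trade-Off Between Computation and Disturbance Amplification in Real-Time Tracking MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much computation Model Predictive Control needs to keep a disturbed plant near a given nominal trajectory. The plant is Lipschitz and incrementally exponentially stabilizable, with constant $\kappa$ and time constant $N$ samples. A certified solver is assumed whose cost is proportional to the horizon. If $\binom{K+R}{K}\ge 2N\ln\kappa$, a fixed sequence of horizons optimizes each stage at most $R$ times and amplifies disturbances by at most $\kappa^{K+1}$. The same holds in hard real time, up to constant factors in $K$ and $R$. A converse is proved for $\kappa\ge3$ and all deterministic black-box controllers, using high-dimensional time-varying plants. In a suitable norm, it matches the binomial condition up to one unit in $K$ and $R$, logarithmic factors in $N$, and constants in the amplification and its base. Consequently, for fixed $\kappa\ge 3$, worst-case amplification polynomial in $N$ is attainable if and only if $\Omega(\log N)$ stages are processed per sample.

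**Index Terms.** MPC, certification, real-time, robustness, lower bounds.

## I. Introduction

A predictive controller has two uses for its processor. It must look far ahead, since the consequences of an input can appear late. It must also replan often, since disturbances grow while the plan is frozen. A processor of limited power cannot solve a long problem at every sample, so the designer needs to know how much robustness is lost, and how much of that loss is avoidable.

Iteration bounds for embedded solvers [2] give the time needed for one problem. Alamir [1] connected this time to the closed loop. In his scheme the updating period equals the certified solution time and depends on the state, and the size of the residual set is related to the available computing power. He also stressed that the relevant measure is arithmetical complexity, rather than the number of iterations. The conditions in [1] are sufficient and concern a single horizon. They leave open what the best use of a given processor is.

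Later work has mainly reduced the cost of a problem or the frequency with which it is solved. Time-distributed optimization [3], [4] limits the iterations per sample, but each iteration traverses the whole horizon. Multistep MPC [5], [6] solves fewer problems, at the price of running in open loop. The resulting error terms can grow exponentially with the reuse length, as in the recent analysis [7]. Multi-level iterations [8], hierarchical schemes [9] and coarsened horizons [10] exploit linearizations or reduced models. To our knowledge, none of these works determines the best robustness attainable with a given number of optimized stages.

**The first part of this paper** addresses that question for an average computational budget. Short problems are solved often and long problems rarely, and each tracks the previous plan. This schedule is shown to be nearly optimal, even among controllers that choose horizons and updating instants from the measurements.

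**The second part** accounts for computation time. Several updating periods share one processor, and every computation has a deadline.

The contributions are as follows.

1. A schedule is given that optimizes each stage at most $R$ times and has amplification $\kappa^{K+1}$ whenever $\binom{K+R}{K}\ge2N\ln\kappa$ (Proposition 1).
2. A nearly matching lower bound is proved for deterministic black-box controllers (Proposition 2). It holds for linear time-varying plants with exact solvers, and for smooth plants with free derivatives. In Euclidean norms it is weaker by a factor $\sqrt{N+1}$.
3. The trade-off is attained in hard real time up to constant factors in $K$ and $R$ (Proposition 3). With $O(\log N)$ stages per sample, the amplification is polynomial in $N$. A scheme that only solves problems of at least $N$ stages has amplification $\exp(\Omega(N/\log N))$ on the same processor.
4. For linear plants, the abstract solver is replaced by an explicit number of fast gradient iterations (Proposition 4).

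Several tools are borrowed. Tracking a nominal plan is the principle of tube MPC [11], and incremental stabilizability is used as in [12]. The binomial schedule comes from the dynamization of data structures by Bentley and Saxe [13] (see also [14]), and background recomputation from [15]. The counting lemma is a variant of the range-query trade-offs of [16]. Hiding a direction from earlier queries is the resisting-oracle method of [17]. What is new is that these trade-offs govern disturbance amplification in feedback control, both as an achievable bound and as an obstruction.

Section II states the problem and Section III gives the assumptions and the basic estimate. Section IV presents the schedule and the converse. Section V treats real-time implementation and linear MPC. Proofs are collected in the appendix.

## II. Problem Statement

Consider the plant

$$x_0=x_0^\circ+w_0,\qquad x_{t+1}=F_t(x_t,u_t)+w_{t+1}, \tag{1}$$

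whose state and input belong to finite-dimensional normed spaces. The state is measured and $w$ is unknown. A nominal trajectory $x^\circ_{t+1}=F_t(x_t^\circ,u_t^\circ)$ is given. It may be an equilibrium or the output of a planner.

Fix $\kappa>1$ and an integer $N\ge1$, and put

$$\rho:=\mathrm e^{-1/N},\qquad H:=2N\ln\kappa,\qquad S_t:=\sum_{s=0}^t\rho^{(t-s)/2}\|w_s\|.$$

A controller has **amplification** $G$ if, for all $t$,

$$\max\{\|x_t-x_t^\circ\|,\ \|u_t-u_t^\circ\|\}\le G\,S_t. \tag{2}$$

This implies exponential convergence once the disturbances stop. If $\|w_t\|\le E$, it confines the closed loop to a tube of radius $(2N+1)GE$. All hard state and input constraints then hold, provided the nominal trajectory satisfies them with that margin.

*Stage* $i$ is the transition from time $i$ to time $i+1$. The *window* $[a,c)$ consists of stages $a,\dots,c-1$. A *trajectory* on it is a sequence $x_a,u_a,\dots,u_{c-1},x_c$ with $x_{i+1}=F_i(x_i,u_i)$.

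The controller accesses the model through **calls**. A call covers a window and costs one unit per stage. It either evaluates $F_i$ at one point or runs the solver of Assumption 2. Other operations are not charged. Two budgets are considered.

- **Load $R$.** At time $t$ the controller reads $x_t$, makes calls instantaneously and chooses $u_t$. For every $t$, the calls made at times $0,\dots,t-1$ cover the stages $0,\dots,t-1$ at most $Rt$ times in total.
- **Speed $R$.** One preemptive processor performs $R$ units per sampling period. The result of a call is available only when all its units have been performed.

A controller of speed $R$ can be simulated with load $R$, by making each call in the period in which it would finish. If a solver needs $I$ iterations, each taking time $\tau_c$ per stage, and the sampling period is $\tau_s$, then the speed is $R=\tau_s/(I\tau_c)$.

The aim is to find the smallest $G$ that can be certified for given $R$, $N$ and $\kappa$.

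## III. Assumptions and Preliminary Results

### A. Working Assumptions

Let $\delta\in(0,\infty]$. The *tube* consists of the states and inputs within distance $\delta$ of the nominal ones at the same time.

**Assumption 1.**

(i) If $(\bar x,\bar u)$ is in the tube at time $t$ and $\|x-\bar x\|\le\delta$, then
$$\|F_t(x,\bar u)-F_t(\bar x,\bar u)\|\le\kappa\rho\|x-\bar x\|.$$

(ii) Let $(\bar x,\bar u)$ be a trajectory on $[a,c)$ in the tube, and let $\|\xi-\bar x_a\|\le\delta$. There is a trajectory $(x,u)$ on $[a,c)$ with $x_a=\xi$ such that, at every index where the terms are defined,

$$\|x_i-\bar x_i\|,\ \|u_i-\bar u_i\|\ \le\ \kappa\rho^{\,i-a}\|\xi-\bar x_a\|. \tag{3}$$

Part (i) is a Lipschitz condition and can be arranged by enlarging $\kappa$. Part (ii) is incremental exponential stabilizability. No stabilizing feedback or Lyapunov function is assumed to be known.

**Assumption 2.** Given the data of Assumption 1(ii), a solver returns a trajectory satisfying (3), at a cost of $c-a$ units.

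The solver need not be optimal. Its suboptimality is absorbed in $\kappa$.

### B. Definitions and Notation

The controller stores a **plan**, consisting of triples $(\hat x_i,\hat u_i,\hat x_i^+)$ with $\hat x_i^+=F_i(\hat x_i,\hat u_i)$. Initially this is the nominal trajectory, with $\hat x^+_{-1}=x_0^\circ$. Consecutive triples need not fit together. The **defect** at position $a$ is

$$d_a:=\hat x_{a-1}^+-\hat x_a.$$

At time $t$, the measurement $x_t$ overwrites $\hat x^+_{t-1}$, and the input applied is $\hat u_t$.

Suppose that the defects at positions $a+1,\dots,c-1$ vanish. A **push** on $[a,c)$ calls the solver with $\xi=\hat x^+_{a-1}$ and with the current plan as reference. It then replaces the plan on that window by the answer. This removes the defect at $a$ and changes the defect at $c$ by at most $\kappa\rho^{c-a}\|d_a\|$.

On a window of length one, simply keeping the planned input satisfies (3), by Assumption 1(i). Such a push is called **passive**.

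For the analysis, a **token** $s$ is placed at position $s$ when $x_s$ is measured. A push on $[a,c)$ moves all tokens at $a$ to $c$. The motion of the tokens depends only on the schedule of pushes.

### C. Preliminary Results

**Lemma 1.** Let Assumptions 1 and 2 hold. **If** a schedule of pushes is such that

1. pushes made at time $t$ start at positions $\ge t$, and after them no token is at a position $\le t$;
2. no token is at a position $a+1,\dots,c-1$ when a push on $[a,c)$ is made;
3. each token undergoes at most $K$ pushes of length less than $H$,

**then** (2) holds with $G=\kappa^{K+1}$, for all disturbances satisfying $\sup_t GS_t\le\delta$.

*Proof.* See Appendix A.

The design problem is now combinatorial. Each stage should be covered by few windows, and each token should be moved few times. The next lemma will show that no controller can do much better than such a schedule.

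**Lemma 2.** Let $K,R\ge1$ be integers and $m:=\min\{K,R\}$. For $s\in\{0,\dots,N\}$, let $\mathcal E_s$ and $\mathcal Q_s$ be subsets of $\{0,\dots,N\}$ containing $s$. Suppose that, for all $s\le t$,

$$\exists\,\tau\in\mathcal Q_t,\ \theta\in\mathcal E_s:\qquad s\le\tau\le\theta\le t. \tag{4}$$

**If** the averages over $s$ of $|\mathcal E_s|-1$ and $|\mathcal Q_s|-1$ are at most $K$ and $R$ respectively, **then**

$$N+1\le 8(m+1)^{3/2}\binom{K+R+2}{K+1}.$$

*Proof.* See Appendix B.

## IV. The Algorithm

### A. The Binomial Schedule

Let $K,R\ge1$ be integers and $P:=\binom{K+R}{K}$. Consider the binary tree whose nodes are the paths with at most $K-1$ left turns and at most $R-1$ right turns. It has

$$\sum_{i<K}\sum_{j<R}\binom{i+j}{i}=P-1$$

nodes. Label them $1,\dots,P-1$ in symmetric order: left subtree, node, right subtree. Let $e(n)$ be the largest label in the subtree of node $n$, and put $e(0):=P-1$.

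**Algorithm 1.** At time $t=kP+n$, with $0\le n<P$:

1. Measure $x_t$.
2. Push on $[t,\ kP+e(n)+1)$. If this window has length one, use a passive push and make no call.
3. Apply $\hat u_t$.

No call is needed for the passive push because its end state is overwritten by the next measurement. Algorithm 1 is thus tracking MPC with a periodic sequence of horizons. For $K=R=2$ the sequence is $6,2,1,3,1,1$.

**Proposition 1.** Let Assumptions 1 and 2 hold. **If**

$$\binom{K+R}{K}\ge 2N\ln\kappa, \tag{5}$$

**then** Algorithm 1 covers each stage by at most $R$ calls, and (2) holds with $G=\kappa^{K+1}$ whenever $\sup_tGS_t\le\delta$.

*Proof.* See Appendix C.

The case $K=1$ is shrinking-horizon re-optimization, with load about $H$. The case $R=1$ is open-loop execution of each plan. The intermediate cases are much better than periodic replanning. For $\kappa=3$ and $N=400$, condition (5) holds with $K=R=6$, giving $G=2187$. A periodic scheme with load 6 and horizon 400 leaves at least 66 samples between updates. Over that time, a plant satisfying Assumption 1 can amplify an error by $(\kappa\rho)^{66}>10^{31}$.

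### B. The Converse

For the lower bound, the controller is given more power. It may choose its calls adaptively, use unlimited memory, and spend $W$ units before time zero. A solver call may specify any initial state, any reference sequence, and any continuous, nondecreasing, coercive function of the distances $\|x_i-\bar x_i\|$ and $\|u_i-\bar u_i\|$. It receives a **global minimizer**, with ties resolved arbitrarily. This includes weighted least squares. It also includes the weighted maximum, whose minimizer satisfies (3).

**Proposition 2.** Let $\kappa\ge3$ and $\gamma:=\frac12\sqrt{\kappa^2-1}$. Fix integers $K,R\ge1$ and $W\ge0$, a bound $E>0$, and $q\in\{1,2\}$. Put $m:=\min\{K,R\}$. **If**

$$N\ge 8(m+1)^{3/2}\binom{K+R+2}{K+1}, \tag{6}$$

**then** there are state and input spaces with the following property. Their dimensions are polynomial in $N,R,W$, and their norms are $\ell^q$ norms of Euclidean blocks. For every deterministic controller of load $R$, there are a time-varying plant satisfying Assumption 1 with $\delta=\infty$ and zero nominal trajectory, and disturbances $\|w_t\|\le E$, such that

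$$\|x_N\|\ge\frac{E}{2\mathrm e}\,(N+1)^{1/q}\,\gamma^K. \tag{7}$$

The plant can be chosen in either of two ways:

- (a) It is linear, and each evaluation may also return the product of its transposed matrix with a chosen vector.
- (b) It is $C^\infty$, and each call also returns all derivatives of the dynamics at the points submitted and returned.

*Proof.* See Appendix D.

Since $S_N\le(N+1)E$, inequality (7) gives

$$G\ge\frac{\gamma^K}{2\mathrm e}\quad(q=1),\qquad G\ge\frac{\gamma^K}{2\mathrm e\sqrt{N+1}}\quad(q=2). \tag{8}$$

Here $\gamma>0.47\kappa$, and (6) forces $m\le\log_2N$. Conditions (5) and (6) therefore locate the same threshold, up to one unit in $K$ and $R$ and logarithmic factors in $N$.

**Remark 1.** Proposition 2 covers state-dependent updating periods, event triggers and adaptive horizons. Case (b) also covers sensitivity updates and feedback gains computed from linearizations. It is a worst-case statement about black-box models. It does not apply to a fixed, explicitly known linear plant, for which a gain can be computed offline.

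## V. Application to Real-Time MPC

### A. Certified MPC by Nested Updating Periods

Algorithm 1 has low average cost, but some of its calls are long and are needed immediately. To meet deadlines, defects must be moved far ahead before a long push is applied to them.

Choose an even integer $b\ge4$ and an integer $J\ge1$ with $b^J\ge H$. Level $j\in\{0,\dots,J\}$ has updating period $T_j:=b^j$ and releases one job at each multiple of $T_j$.

The level-$J$ job released at $kT_J$ pushes on $[(k+1)T_J,(k+2)T_J)$.

For $j<J$, call a period of level $j+1$ a *frame*. Measure times and positions from the start of the current frame, in units of $T_j$. Job $k\in\{0,\dots,b-1\}$ performs the following pushes. All levels use the same variant.

| Variant | $k<b/2$ | $k=b/2$ | $k>b/2$ |
|---|---|---|---|
| A | $[k+1,b)$ | $[b,2b)$, then $[k+1,2b)$ | $[k+1,2b)$ |
| B | $[k+1,k+2)$ | $[k+1,k+3)$ | $[3k-b,3k-b+3)$, then $[k+1,k+2)$ |

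Variant A uses long windows and moves each token rarely. Variant B uses short windows and moves each token more often.

**Algorithm 2.** At time $t$:

1. Apply $\hat u_t$ and measure $x_t$.
2. Release the jobs due at $t$, highest level first. Each job copies its initial states from the plan at release.
3. Begin the level-0 job with a passive push on $[t,t+1)$. This evaluates $F_t(x_t,u_t)$, which is the initial state for that job's push from $t+1$.
4. Share the processor so that each level-$j$ job finishes within $T_j/2$ periods.

**Proposition 3.** Let Assumptions 1 and 2 hold. Algorithm 2 meets all deadlines, and satisfies (2) whenever $\sup_tGS_t\le\delta$, with the following parameters:

$$\text{A: speed }5bJ+4,\quad G=\kappa^{2J+2};\qquad\qquad \text{B: speed }8J+4,\quad G=\kappa^{3bJ/2+2}.$$

In particular, **if** (5) holds, **then** speed $44R$ suffices for $G=\kappa^{14K}$.

*Proof.* See Appendix E.

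Let $G^*(R,N)$ be the infimum of the amplifications that deterministic controllers of load $R$ can guarantee over all plants satisfying Assumptions 1 and 2 with $\delta=\infty$. Any offline budget independent of the dimension is allowed.

**Corollary 1.** Fix $\kappa\ge3$, and let $N\to\infty$ with integer $R=R(N)\ge1$.

1. $G^*=N^{O(1)}$ if and only if $R=\Omega(\log N)$.
2. $G^*=O(1)$ if and only if $R\ge N^\varepsilon$ for some $\varepsilon>0$ and all large $N$.
3. For constant $R$, $\ln G^*$ is $\Omega(N^{1/(R+1)})$ and $O(N^{1/R})$.

Statements 1 and 2 also hold with speed in place of load. Statements 1 and 3 also hold if only Euclidean norms are admitted.

*Proof.* See Appendix F.

**Remark 2.** Suppose a controller of speed $R$ reacts to measurements only through problems of at least $N$ stages. Then it cannot react for $N/R$ samples, whatever its updating rule. The scalar plant $x^+=\kappa\rho x+u$ satisfies Assumption 1 and forces $G\ge(\kappa\rho)^{\lfloor N/R\rfloor}$. A uniformly short horizon does not solve the problem either. If no call reaches more than $T$ stages ahead of the present, the construction of Appendix D gives $\|x_N\|\ge E\gamma^{\lfloor N/(T+1)\rfloor}/(2\mathrm e)$.

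### B. Case of Linear MPC

Let $F_t(x,u)=A_tx+B_tu$, with Euclidean norms and $\|[A_t\ B_t]\|\le L$. Suppose Assumption 1 holds with $\delta=\infty$ and with $\kappa/2$ in place of $\kappa$. As in [1], a penalty and the fast gradient method give an explicit solver.

Consider a push on $[a,a+T)$ with $d_a\ne0$, and put $\xi_0:=d_a/\|d_a\|$. The unknown is $p=(\xi_1,\dots,\xi_T,\nu_0,\dots,\nu_{T-1})$. Minimize

$$\psi(p):=\tfrac12\sum_{i=0}^{T-1}\|r_i\|^2,\qquad r_i:=\xi_{i+1}-\rho^{-1}(A_{a+i}\xi_i+B_{a+i}\nu_i), \tag{9}$$

subject to each block of $p$ having norm at most $\kappa$. Then, for $0\le i<T$, add

$$\rho^i\|d_a\|\,(\xi_i,\ \nu_i,\ \rho\,\xi_{i+1})$$

to the triple of stage $a+i$. The passive push adds $(d_a,0,A_ad_a)$.

Put $\Lambda:=1+L/\rho$, and let $G$ be given by Proposition 3.

**Proposition 4.** Solve (9) from $p=0$ by $\lceil\log_2(7\Lambda NG)\rceil$ consecutive runs of the projected fast gradient method [18], each of $\lceil12\Lambda\kappa T\rceil$ iterations. **Then** Algorithm 2 satisfies

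$$\max\{\|x_t-x_t^\circ\|,\|u_t-u_t^\circ\|\}\le G\sum_{s=0}^t\rho^{(t-s)/4}\|w_s\|.$$

For fixed $\kappa$ and $L$, the choice $b=4$ with the least admissible $J$ gives $G=N^{O(1)}$. It needs $O(N\log N)$ products with the matrices $[A_t\ B_t]$ and their transposes per sample.

*Proof.* See Appendix G.

Running the same solver on the full horizon at every sample would take order $N^2\log N$ products. Proposition 2 concerns the number of stages covered by calls, so it does not assert that the iteration count in Proposition 4 is optimal.

## VI. Conclusion

For incrementally stabilizable plants with a solver of linear cost, computation and worst-case disturbance amplification are related by a binomial coefficient. A fixed schedule nearly attains the limit for deterministic black-box controllers. Nested updating periods attain it in hard real time, up to constant factors in the speed and in the exponent of the amplification. The sharp real-time constants remain open, as do the corresponding limits for randomized controllers and for plants of fixed dimension.

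## Appendix

### A. Proof of Lemma 1

If token $s$ is at position $a$ after $n$ pushes, give it the weight $\kappa^n\rho^{a-s}\|w_s\|$. We prove two invariants by induction over the operations:

- each current or future defect has norm at most the total weight at its position;
- the current and future triples of the plan lie in the tube.

When $u_{t-1}$ is applied, condition 1 and the first invariant give $\hat x_{t-1}=x_{t-1}$. The next measurement therefore adds exactly $w_t$ to $d_t$, which preserves the first invariant.

Consider a push that carries token $s$ over stage $i$, and let $n(s,i)$ be the number of pushes of that token up to and including this one. All the earlier ones have disjoint windows contained in $[s,i)$. Condition 3 gives $n(s,i)\le K+1+(i-s)/H$. Since $\kappa^{1/H}=\rho^{-1/2}$,

$$\kappa^{n(s,i)}\rho^{i-s}\le G\rho^{(i-s)/2}. \tag{10}$$

Now consider a push on $[a,c)$. By condition 2 and the invariants, its reference is a trajectory in the tube. By (10), $\|d_a\|\le GS_a\le\delta$. Thus (3) applies, and the first invariant is preserved.

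This push changes each entry of the triple of stage $i$ by at most

$$\kappa\rho^{i-a}\|d_a\|\le\sum_{s\text{ carried}}G\rho^{(i-s)/2}\|w_s\|.$$

A token crosses stage $i$ at most once, and only if $s\le i$. The total change at stage $i$ is therefore at most $GS_i\le\delta$. This proves the second invariant. Taking $i=t$ gives (2). ∎

### B. Proof of Lemma 2

For a nonempty interval $I\subseteq\{0,\dots,N\}$ and $s,t\in I$, put

$$\alpha(s):=\max(\mathcal E_s\cap I),\qquad\beta(t):=\min(\mathcal Q_t\cap I).$$

If $s\le t$, then (4) gives $\beta(t)\le\alpha(s)$. If $s>t$, then $\beta(t)\le t<s\le\alpha(s)$. Hence $\mu:=\min_{s\in I}\alpha(s)$ satisfies

$$\beta(t)\le\mu\le\alpha(s)\qquad\text{for all }s,t\in I.$$

Make $\mu$ the root for $I$, and recurse on the parts of $I$ to its left and right. Starting from $\{0,\dots,N\}$, this builds a binary search tree.

Let $\ell(s)$ and $r(s)$ count the left and right turns on the path to $s$. At each left turn, $\alpha(s)$ lies in the current interval but outside the next one. These points are distinct elements of $\mathcal E_s\setminus\{s\}$, so $\ell(s)\le|\mathcal E_s|-1$. Symmetrically, $r(s)\le|\mathcal Q_s|-1$.

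Put $n:=K+R$, $\lambda:=K/(n+1)$ and $\nu:=R/(n+1)$. Distinct nodes have distinct paths. Jensen's inequality, followed by summation over all finite paths, gives

$$(N+1)\lambda^K\nu^R\le\sum_s\lambda^{\ell(s)}\nu^{r(s)}\le\frac1{1-\lambda-\nu}=n+1.$$

Use the standard estimate $n^n/(K^KR^R)\le\sqrt{8KR/n}\,\binom nK$ [19, Lemma 17.5.1]. Since $KR/n\le m$,

$$N+1\le\frac{(n+1)^{n+1}}{K^KR^R}\le\mathrm e\,(n+1)\sqrt{8m}\binom nK .$$

Finally,

$$(n+1)\binom nK=\frac{(K+1)(R+1)}{n+2}\binom{n+2}{K+1}\le(m+1)\binom{n+2}{K+1},$$

and $\mathrm e\sqrt8<8$. ∎

### C. Proof of Proposition 1

At time $t$ the push starts at $t$, so condition 1 of Lemma 1 holds by induction.

Within a period, the window of node $n\ge1$ consists of $n$ and its right subtree. A later window that starts inside an earlier one is therefore contained in it. Apart from the new token at $t$, all tokens lie at ends of earlier windows. This proves condition 2.

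The position $e(n)+1$ is the nearest ancestor that has $n$ in its left subtree, or is $P$ if there is no such ancestor. A token starting at $n$ thus reaches $P$ after $\ell(n)+1\le K$ pushes. All its later pushes have length $P\ge H$. A token starting at a multiple of $P$ undergoes only pushes of length $P$. This proves condition 3.

Stage $0$ of a period is covered once. Stage $n\ge1$ is covered by the push of length $P$, by the pushes of the $r(n)$ ancestors at which its path turns right, and by its own push. If $r(n)\le R-2$, this makes at most $R$ calls. If $r(n)=R-1$, the node has no right child. Its own push is then passive, and there are again at most $R$ calls. ∎

### D. Proof of Proposition 2

**Step 1: a family of plants.** We first work with $\rho$ replaced by $1$ and with $E=1$.

There are $N+1$ independent blocks, indexed by $s=0,\dots,N$. Each has an input $u\in\mathbb R^n$ and a state made of $2N+1$ registers in $\mathbb R^n$:

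$$(y_0,\dots,y_N,\ \eta_0,\dots,\eta_{N-1}).$$

Each block has the Euclidean norm, and the blocks are combined in the $\ell^q$ norm.

Stage $i<N$ sets $\eta_i\leftarrow u$ and $y_{i+1}\leftarrow0$, and leaves the other registers unchanged. For $i\ge N$, put $F_i=0$.

Block $s$ is modified using a unit vector $v_s$, *events* $s=t_0<t_1<\dots<t_{K_s}\le N$, and signs $\sigma_k\in\{-1,1\}$. At stage $t_{k+1}-1$, after the input has been stored, the assignment to $y_{t_{k+1}}$ is replaced by the *gate*

$$y_{t_{k+1}}\leftarrow\gamma\,h\big(\langle v_s,\ y_{t_k}+\sigma_k\eta_{t_k}\rangle\big)\,v_s. \tag{11}$$

In case (a), $h$ is the identity. In case (b), $h$ is a smooth odd function that vanishes near zero and satisfies $0\le h'\le1$. In both cases we require

$$|h(z)|\ge|z|-\frac{\gamma-1}{2\gamma},$$

which is possible because $\gamma>1$.

**Step 2: these plants satisfy Assumption 1.** It suffices to consider one block. Its Lipschitz constant in the state is at most $\sqrt{1+2\gamma^2}\le\kappa$.

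Take a reference trajectory starting at time $a$, and perturb its initial state by $\Delta$. Keep the reference inputs through the first gate at a stage $\ge a$, if there is one. That gate creates a difference $D$ in some register $y_{t_{k+1}}$, with $|D|\le\sqrt2\gamma|\Delta|$.

If there is a further gate, add $-\sigma_{k+1}D$ to the input at stage $t_{k+1}$. Keep all other reference inputs. The next gate then has the same argument on both trajectories, and so do all later gates.

The input difference is at most $|D|\le\kappa|\Delta|$. The state difference is always at most

$$\sqrt{|\Delta|^2+2|D|^2}\le\sqrt{1+4\gamma^2}\,|\Delta|=\kappa|\Delta|.$$

This proves (3) with $\rho=1$.

**Step 3: the adversary.** Start with no gates, and answer each call according to the current plant. A repeated call receives its earlier answer, which Step 4 shows is still valid.

Just before revealing $x_s$, choose $v_s$ orthogonal to every register and input of block $s$ in the points and vectors submitted or returned so far. Only calls meeting $[0,N)$ and time indices up to $N$ are included. Derivative information in case (b) is not included. Each covered stage contributes at most eight vectors, so $n>8(2N+1)(W+RN)$ suffices.

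Let $w_s$ add $v_s$ to register $y_s$ of block $s$. This gives $y_s=v_s$ and $\|w_s\|=1$.

At an event time $t_k<N$ of block $s$, wait until the controller has chosen $u_{t_k}$. Find the first stage $i\in[t_k,N)$ not covered by any call made at a time in $[s,t_k]$. If there is none, block $s$ receives no more gates. Otherwise put $t_{k+1}:=i+1$ and install (11), choosing the sign so that

$$|\langle v_s,y_{t_k}+\sigma_k\eta_{t_k}\rangle|\ge|\langle v_s,y_{t_k}\rangle|.$$

This is possible because $y_{t_k}$ and the input to be stored in $\eta_{t_k}$ are already fixed.

With $m_k:=|\langle v_s,y_{t_k}\rangle|$, we obtain $m_0=1$ and

$$m_{k+1}-\tfrac12\ge\gamma\,(m_k-\tfrac12).$$

These registers are not overwritten before time $N$. Hence block $s$ of $x_N$ has norm at least $\gamma^{K_s}/2$.

**Step 4: earlier answers remain correct.** A new gate does not affect past transitions of the plant. Any earlier call covering its stage was made before time $s$. In block $s$, that call's data and answer are orthogonal to $v_s$.

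The gate vanishes at such points. In case (b) it vanishes in a neighborhood of them, so derivatives are unchanged. In case (a) its transpose annihilates the submitted vector. Evaluations therefore remain correct, and returned trajectories remain feasible.

Returned trajectories also remain optimal. Take any competitor for the modified plant. Project its block-$s$ registers and inputs onto $v_s^\perp$, for states up to time $N$ and inputs up to time $N-1$. All gates of that block produce multiples of $v_s$ and vanish on projected data. Moreover $F_N=0$. The result is thus a trajectory of the plant before the modification, with the same initial state. None of its distances to the reference has increased. The competitor therefore cannot improve on the earlier answer.

By induction, the whole interaction is a valid run on the final plant.

**Step 5: counting gates.** Let $\mathcal E_s$ be the events of block $s$. Let $\mathcal Q_t$ consist of $t$ and the times in $[0,t)$ at which a call covering stage $t-1$ was made. The load bound gives

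$$\sum_{t=0}^N(|\mathcal Q_t|-1)\le RN.$$

We verify (4). If $t\in\mathcal E_s$, take $\tau=\theta=t$. Otherwise, let $\theta$ be the last event of block $s$ before $t$. At time $\theta$, the adversary passed over stage $t-1$. That stage was therefore covered by a call made at some time $\tau\in[s,\theta]$, as required.

By Lemma 2 and (6), the average of $K_s=|\mathcal E_s|-1$ exceeds $K$. Jensen's inequality gives

$$\|x_N\|\ge\tfrac12\Big(\sum_s\gamma^{qK_s}\Big)^{1/q}\ge\tfrac12(N+1)^{1/q}\gamma^K.$$

**Step 6: scaling.** Replace $F_t$ by

$$\widetilde F_t(x,u):=E\rho^{t+1}F_t\big(x/(E\rho^t),\ u/(E\rho^t)\big).$$

This known change of variables preserves the class of calls, and turns Step 2 into Assumption 1. The disturbances have norms $E\rho^s\le E$, and $x_N$ is multiplied by $E\rho^N=E/\mathrm e$. This gives (7). ∎

### E. Proof of Proposition 3

First suppose that jobs are executed instantaneously at release, highest level first. We check Lemma 1, and then show that the actual execution gives the same results.

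**Windows.** Apart from the passive push, a level-$j$ job released at $kT_j$ has windows starting at or after $(k+1)T_j$. One of them starts exactly there. In addition:

> (W) Jobs of levels below $j$ released in $[kT_j,(k+1)T_j)$ have windows ending at or before $(k+2)T_j$. Those released in the first half of this interval have windows ending at or before $(k+1)T_j$.

For level $j-1$, this is read from the table: the windows end by $2b$, and by $b$ in the first half of the frame. For lower levels it follows by induction. During the level-$(j-1)$ period of local index $k'$, their windows end by $k'+2$. This is at most $2b$, and is at most $b$ when $k'<b/2$.

**Tokens.** Assign to each token the level of the last push that moved it. New tokens, and tokens last moved by a passive push, have level $-1$. The latter are picked up by the same level-0 job.

For $0\le j<J$, the level-$j$ tokens have the following local positions after job $k$.

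| Variant | $k<b/2$ | $k=b/2$ | $k>b/2$ |
|---|---|---|---|
| A | $b$ | $2b$ | $2b$ |
| B | $k+2$ | $k+3$ | $k+2$ or $3k-b+3$ |

This follows by induction over the jobs. At the start of a new frame, the tokens left at $2b$ are first picked up by level $j+1$. In variant B, those left at $b+1$ are at position $1$ of the new frame.

In particular, after the level-$j$ job released at $kT_j$, every level-$j$ token is at or beyond $(k+2)T_j$. This also holds for $j=J$. Condition 1 of Lemma 1 follows.

Now consider a non-passive push of level $j$.

- Higher-level tokens are at or beyond its end, by (W) and the preceding bound.
- Lower-level tokens are at or before its start, by (W) applied to the preceding periods.
- Level-$j$ tokens are not in its interior, by the two tables and the order of pushes within a job.

This proves condition 2. It also shows that the level of a token never decreases, as the induction requires.

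A token undergoes one passive push. At each level below $J$, variant A moves it at most twice. Variant B moves it at most once per job, and releases it by the end of the current frame if it enters at $k\le b/2$, or of the next frame otherwise. This makes at most $3b/2$ moves. Level-$J$ pushes have length at least $H$. Lemma 1 gives the stated values of $G$.

**Deadlines.** A job of level $j<J$ costs at most $5bT_j/2$ units in variant A and $4T_j$ in variant B. Processor shares of $5b$ and $8$, respectively, finish it within $T_j/2$. Level $J$ needs a share of $2$, and the passive push needs another $2$. This gives the stated speeds.

While a level-$j$ job released at $kT_j$ is running, no other job of level $\ge j$ is released. By (W), lower-level jobs released during this time only read or write stages before $(k+1)T_j$. They do not use its results or alter its reference, and its initial states were copied at release. Its inputs are first needed at time $(k+1)T_j$, after its deadline. The actual and instantaneous executions therefore apply the same inputs.

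**Choice of parameters.** Put $m:=\min\{K,R\}$ and $M:=\max\{K,R\}$. Choose $J:=m$ and $b:=2\lceil\mathrm eM/m\rceil$. Then

$$b^J\ge\big(\mathrm e(M+m)/m\big)^m\ge\binom{K+R}{K}\ge H,\qquad bJ\le8M.$$

If $K\le R$, variant A has speed at most $40R+4$ and exponent $2K+2$. If $K>R$, variant B has speed $8R+4$ and exponent at most $12K+2$. ∎

### F. Proof of Corollary 1

*Statement 1.* Suppose $R\ge c\ln N$. Put $R':=\lfloor(c/44)\ln N\rfloor$ and $K:=\lceil C\ln N\rceil$. For a sufficiently large constant $C$ and all large $N$,

$$\binom{K+R'}{K}\ge(K/R')^{R'}\ge H.$$

Proposition 3 gives polynomial amplification.

Conversely, suppose $R=o(\ln N)$ along a subsequence. For any fixed $C$ and $K=\lceil C\ln N\rceil$,

$$\ln\binom{K+R+2}{R+1}\le(R+1)\ln\frac{\mathrm e(K+R+2)}{R+1}=o(\ln N).$$

Thus (6) eventually holds. Either bound in (8) exceeds any prescribed power of $N$ if $C$ is large enough.

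*Statement 2.* If $R\ge N^\varepsilon$, apply Proposition 3 with $R'=\lfloor R/44\rfloor$ and a fixed $K>1/\varepsilon$, using $\binom{K+R'}{K}\ge R'^K/K!$. If $\ln R=o(\ln N)$ along a subsequence, then (6) eventually holds for every fixed $K$. The first bound in (8) shows that $G^*$ is unbounded.

*Statement 3.* For fixed $R$, condition (5) holds with $K=O(N^{1/R})$, and (6) holds with $K=\lfloor cN^{1/(R+1)}\rfloor$ for a small $c>0$. Apply Proposition 1 and either bound in (8). ∎

### G. Proof of Proposition 4

Let $\mathbb P$ be the product of balls in (9). By Assumption 1 and linearity, there is a point $p^\circ$ with zero residual whose blocks have norm at most $\kappa/2$.

Take $p\in\mathbb P$ with residual $r$, and put $\theta:=\sum_i\|r_i\|\le\sqrt T\|r\|$. Each $r_i$ can be cancelled by adding a scaled trajectory that starts from $-r_i$ at index $i+1$. The sum $\Delta$ of these corrections has blocks of norm at most $\kappa\theta/2$. Hence

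$$p':=\frac{p+\Delta+\theta p^\circ}{1+\theta}$$

belongs to $\mathbb P$ and has zero residual. Each block of $p'-p$ has norm at most $2\kappa\theta$, so

$$\|p'-p\|^2\le8\kappa^2T^2\|r\|^2.$$

The gradient of $\psi$ is $\Lambda^2$-Lipschitz. By [18, Theorem 4.4], $k$ projected fast gradient iterations from $p$, with step $\Lambda^{-2}$, give

$$\psi(p_k)\le\frac{2\Lambda^2\|p-p'\|^2}{(k+1)^2}.$$

Each run therefore at least halves $\|r\|$. This is the usual restart argument under an error bound [20]. Initially $\|r\|\le\Lambda$, so finally $\|r\|\le\varepsilon:=1/(7NG)$.

The increments satisfy (3) and create no interior defects, but the plan now satisfies the dynamics only approximately. A push changes $\hat x_i^+-F_i(\hat x_i,\hat u_i)$ by at most $\varepsilon\kappa\rho^{i-a}\|d_a\|$.

Put $w'_0:=w_0$ and $w'_{t+1}:=x_{t+1}-\hat x_t^+$, and define $S'_t$ from $w'$ as in Section II. The token estimate of Appendix A bounds the tracking error by $GS_t'$. It also bounds the accumulated error in the dynamics at stage $t$ by $\varepsilon GS_t'$. Consequently

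$$S'_{t+1}\le(\rho^{1/2}+\varepsilon G)S_t'+\|w_{t+1}\|\le\rho^{1/4}S_t'+\|w_{t+1}\|,$$

because $\rho^{1/4}-\rho^{1/2}\ge\mathrm e^{-1/2}/(4N)\ge1/(7N)$. This proves the estimate.

For fixed $\kappa$ and $L$, with $b=4$ and the least admissible $J$, we have $T_J=O(N)$ and $\ln G=O(\log N)$. A level-$j$ job uses $O(T_j^2\log N)$ products and has $T_j/2$ periods in which to finish. The required rates sum to $O(T_J\log N)=O(N\log N)$. ∎
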